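# Near-Optimal Postrandomization in Time Polynomial in the Dimension for Smooth Log-Concave Keys

Claude

*Autonomous unpublished manuscript*

**Abstract**—The privacy-distortion function gives the least information about a confidential attribute that perturbed key attributes must disclose at a given mean-square error. Computing it by discretization takes time exponential in the number of key attributes. We remove this exponential dependence for confidential attributes with finitely many values and keys with a smooth log-concave density, given samples of the keys and black-box access to the model. The dependence between the two may be arbitrary. For fixed alphabet size and fixed ε, we construct a perturbation rule that meets any distortion budget, leaks at most ε more than the optimum, and runs in time polynomial in the dimension and a smoothness parameter. The result extends to densities with a bounded departure from log-concavity, and to every continuous convex measure of average posterior risk. The main tool shows that, for an attribute with $q$ values, noise in $q-1$ adaptively chosen directions reproduces the effect of distribution-preserving noise in all directions.

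**Index Terms**—Privacy-distortion function, t-closeness, postrandomization, noise addition, approximation scheme.

## 1 Introduction

A table of microdata describes one individual per row. Once names and similar identifiers are gone, two kinds of columns matter for privacy:

- *Key attributes* $X$, which an intruder may know from other sources.
- *Confidential attributes* $W$, which the intruder would like to infer.

Rebollo-Monedero, Forné and Domingo-Ferrer [1] sought a computational procedure that reaches privacy in the spirit of t-closeness [2] with the least loss of utility. They replace $X$ by a randomized version $\hat X$, drawn from $X$ alone, and minimize the mutual information $\mathrm I(W;\hat X)$ subject to a distortion budget $\mathcal D$. The minimum is the privacy-distortion function $\mathcal R(\mathcal D)$.

They solved this problem for jointly Gaussian data. For other data they proposed convex optimization over a discretization. With their grid of 31 points per attribute, $n$ key attributes require $31^{2n}$ unknowns. The question is whether a nearly optimal rule can be executed at all when $n$ is large and the dependence of $W$ on $X$ has no special form.

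### 1.1 Contribution and Plan of this Paper

We answer this question for mean-square error, an attribute $W$ with $q$ values, and keys whose log-density has a bounded Hessian. An algorithm may evaluate the gradient of the log-density and the probabilities $p(w|x)$, and may draw samples of $X$. The function $p(w|x)$ need only be measurable.

1. For log-concave keys and fixed $q$ and $\varepsilon$, a rule with distortion at most $\mathcal D$ and leakage at most $\mathcal R(\mathcal D)+\varepsilon$ can be executed in polynomial time. A bounded departure from log-concavity is allowed, as are other convex risk measures (Theorem 1).
2. Distribution-preserving noise in all $n$ directions can be replaced by noise in $q-1$ directions without changing the joint law of $W$ and the release. This needs no log-concavity, and the constant in the distortion bound is sharp (Theorem 3).
3. For log-concave keys, this low-rank noise alone attains leakage $\mathcal R(\mathcal D)+\varepsilon$ at distortion $q\mathcal D/\varepsilon$, in time polynomial in $q$ and $1/\varepsilon$ as well (Theorem 4).

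The exponent in the first result is very large, so that result concerns computational complexity and is not a practical method.

Section 2 reviews earlier work, Section 3 collects preliminaries, and Section 4 formulates the problem. Section 5 states the results, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Background and Motivation

For a finite table, optimal t-closeness by suppression is NP-hard [3], and microaggregation heuristics are available [4]. We work instead with a statistical model of the records, one of the two settings of [1]. Earlier approaches to that setting fall into four groups.

- *Explicit optimization.* Convex programs [1], [5], and linear programs for zero leakage [6], grow with the alphabet of $X$. Quantizing first [7] does not remove the difficulty. By the rate-distortion bound, polynomially many cells leave a standard Gaussian vector with distortion $n-O(\log n)$.
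- *Special dependence or special intruders.* The jointly Gaussian problem reduces to a matrix program [1]. Protection against linear predictors has a closed form [8].
- *Adversarial training.* Neural perturbation rules [9], [10] can be used in high dimension, but have no general guarantee of approaching $\mathcal R(\mathcal D)$ efficiently.
- *Worst-case transport.* In product spaces, polynomial-time algorithms realize concentration and transport inequalities [11], [12]. They match a bound valid for all instances, which may be far from the optimum of the given one.

We know of no earlier polynomial-time approximation scheme for $\mathcal R(\mathcal D)$ in growing dimension with unrestricted dependence.

Several ingredients are borrowed. Steering noise so as to respect a few constraints is familiar from Eldan's stochastic localization [13], [14]. Our basic step restricts the proximal sampler [15] to a subspace, and its distortion is bounded by the forward-backward martingale argument of Lyons and Zheng [16]. Gaussian smoothing of a released representation appears in [17]. We also use the inexact Frank-Wolfe method [18], and low-rank approximation for polynomial optimization in the manner of [19]. The converse in Theorem 4 follows the chain-rule argument of universal quantization [20].

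## 3 Mathematical Conventions and Preliminaries

Logarithms are natural. The symbols H, I, D and TV denote entropy, mutual information, Kullback-Leibler divergence and total variation distance. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm of a function or random variable. The letter $Z$ denotes an independent standard Gaussian vector.

The keys have law $\mu$ on $\mathbb R^n$, with density $e^{-V}$. Throughout, $V$ is infinitely differentiable and

$$-\kappa I\preccurlyeq\nabla^2V\preccurlyeq\beta I,\qquad 0\leqslant\kappa\leqslant\beta. \tag{1}$$

The log-concave case is $\kappa=0$. A mixture of Gaussians with identity covariance and means in a ball of radius $a$ satisfies (1) with $\kappa=a^2$ and $\beta=\max\{1,a^2\}$.

The *Langevin diffusion* is

$$\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathsf B_t,\qquad X_0=X,$$

where $\mathsf B$ is a Brownian motion. It adds noise in every direction and is reversible with respect to $\mu$. Its semigroup is $P_t$ and its generator is $L=\Delta-\nabla V\cdot\nabla$. Its *Euler chain* with step $\tau$ is $x_{k+1}=x_k-\tau\nabla V(x_k)+\sqrt{2\tau}Z_k$.

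We use the following known facts. They apply to any potential satisfying (1).

- **(F1)** [21] Smooth compactly supported functions form a core for $L$, and
$$\|L\phi\|^2=\|\nabla^2\phi\|^2+\mathrm E\langle\nabla\phi,\nabla^2V\,\nabla\phi\rangle.$$
Integration by parts gives $\mathrm E\,\nabla V\nabla V^{\mathrm T}=\mathrm E\,\nabla^2V$. Hence $\|\nabla V\|^2\leqslant\beta n$, and $\|X_t-X_0\|\leqslant3\sqrt{nt}$ when $\beta t\leqslant1$.
- **(F2)** [21] If $\nabla^2V\succcurlyeq\alpha I$ with $\alpha>0$, then $\operatorname{Var}\phi\leqslant\|\nabla\phi\|^2/\alpha$, $\operatorname{Var}P_t\phi\leqslant e^{-2\alpha t}\operatorname{Var}\phi$, and $\mathrm D(\nu\|\mu)\leqslant\frac1{2\alpha}\mathrm E_\nu|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}|^2$.
- **(F3)** If $\beta\tau\leqslant1$, the Euler chain $(x_0,\dots,x_N)$ started from $\mu$ is within $2\beta\tau\sqrt{nN}$ in TV of $(X_0,X_\tau,\dots,X_{N\tau})$. Indeed, Girsanov's formula, used as in [22], bounds the divergence by $\frac14\int_0^{N\tau}\|\nabla V(X_t)-\nabla V(X_{\tau\lfloor t/\tau\rfloor})\|^2\mathrm dt$. Then (F1) and Pinsker's inequality apply.
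- **(F4)** [23, Theorem 1] If $\nabla^2V\succcurlyeq\alpha I$ with $\alpha>0$ and $\tau\leqslant\alpha/(4\beta^2)$, the laws $\nu_k$ of the Euler chain satisfy
$$\mathrm D(\nu_k\|\mu)\leqslant e^{-\alpha\tau k}\,\mathrm D(\nu_0\|\mu)+8\tau n\beta^2/\alpha.$$
- **(F5)** [24] The log-Harnack inequality holds:
$$\mathrm D\big(P_T(x,\cdot)\,\|\,P_T(y,\cdot)\big)\leqslant\Big(\frac1{4T}+\frac\kappa2\Big)|x-y|^2.$$

For a noise variance $h$ with $\kappa h\leqslant1/2$, let $\mu_b$ be the conditional law of $X$ given $X+\sqrt hZ=b$. Its potential is

$$U_b(x)=V(x)+\frac{|x-b|^2}{2h},\qquad\text{with }\ \nabla^2U_b\succcurlyeq\Big(\frac1h-\kappa\Big)I\succcurlyeq\frac1{2h}I.$$

## 4 Formulation of the Privacy-Distortion Problem

The confidential attribute takes values in $\{1,\dots,q\}$, with $q\geqslant2$. Write $f(x)$ for the probability vector with entries $f_w(x)=p(w|x)$.

### 4.1 Distortion Criterion

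A *rule* is a conditional distribution $p_{\hat X|X}$ on $\mathbb R^n$. As in [1], it does not observe $W$. Its distortion is $\mathrm E|X-\hat X|^2$, summed over all key attributes.

### 4.2 Privacy Criterion

Let $\Phi$ be a continuous convex function on the probability simplex. The *risk* of a release $Y$ is

$$\operatorname{Risk}(W;Y)=\mathrm E\,\Phi\big(p_{W|Y}(\cdot|Y)\big).$$

Let $\mathcal R_\Phi(\mathcal D)$ be its infimum over rules with distortion at most $\mathcal D$.

### 4.3 Connections with Other Privacy Criteria

For $\Phi=-\mathrm H$, the risk is $\mathrm I(W;Y)-\mathrm H(W)$, so that $\mathcal R(\mathcal D)=\mathrm H(W)+\mathcal R_\Phi(\mathcal D)$. For $\Phi(p)=\max_wp_w$, it is the probability of guessing $W$. For $\Phi(p)=(\mathrm D(p\|p_W)-t)_+$, it vanishes exactly when the release is t-close in the divergence sense of [1, Section 4.3].

### 4.4 Problem Statement

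An algorithm receives a record $x$, the budget $\mathcal D$ and the bounds in (1). It may evaluate $\nabla V$ and $f$ at points of its choice, and draw independent samples from $\mu$. It must output $\hat x$.

We count these calls, real arithmetic, elementary functions, and Gaussian or uniform random numbers at unit cost. Singular value decompositions have polynomial cost. Internal randomness is fresh and is not published. The algorithm thus defines a rule, and we want that rule to be nearly optimal.

## 5 Theoretical Analysis

### 5.1 An Approximation Scheme

**Theorem 1:** Fix $q$, $\Phi$, $\varepsilon>0$ and $\kappa_0\geqslant0$. There are a constant $c$ and an algorithm with the following property. For every $n$, every density satisfying (1), every measurable $f$, and every $\mathcal D>0$ with $\kappa\mathcal D\leqslant\kappa_0$, the algorithm runs in time $(2+n+\beta\mathcal D)^c$, and its output satisfies

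$$\mathrm E|X-\hat X|^2\leqslant\mathcal D,\qquad\operatorname{Risk}(W;\hat X)\leqslant\mathcal R_\Phi(\mathcal D)+\varepsilon.$$

In the same time, $\mathcal R_\Phi(\mathcal D)$ can be estimated within $\varepsilon$ with probability at least $2/3$.

The proof is in Appendix B. The choice $\Phi=-\mathrm H$ gives $\mathrm I(W;\hat X)\leqslant\mathcal R(\mathcal D)+\varepsilon$. For log-concave keys there is no restriction on $\mathcal D$. The comparison is with all rules, including those that cannot be computed.

**Corollary 2:** Fix $t$, $\varepsilon$, $\kappa_0$ and a known prior $p_W$ with positive entries. Assume (1) and $\kappa\mathcal D\leqslant\kappa_0$. If some t-close rule has distortion at most $\mathcal D$, then a rule running in time polynomial in $n$ and $\beta\mathcal D$ has distortion at most $\mathcal D$ and satisfies

$$\Pr\big\{\mathrm D(p_{W|\hat X}(\cdot|\hat X)\|p_W)>t+\varepsilon\big\}\leqslant\varepsilon.$$

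This follows from Theorem 1, with the last $\Phi$ of Section 4.3 and accuracy $\varepsilon^2$, and Markov's inequality.

The proof of Theorem 1 has two parts. First, we pretend that the intruder sees the release through white noise of small variance $\sigma^2$ per attribute. Near any record, a smoothed intruder's strategy depends on only a bounded number of directions, up to a small error. A good response can therefore be found quickly, and a bounded number of rounds of responses solves the smoothed problem.

Actually adding that noise would cost $n\sigma^2$, far more than the budget. The second part obtains its protection at a cost independent of $n$, by means of the next theorem.

### 5.2 Low-Rank Noise Addition

**Theorem 3:** Assume (1), and let $T>0$.

(a) There is a rule such that $(W,\hat X)$ has exactly the law of $(W,X_T)$, and
$$\mathrm E|X-\hat X|^2\leqslant2(q-1)T.$$

(b) For $0<\delta<1$, there is a rule with distortion at most $(2(q-1)+\delta)T$ for which these two laws are within $\delta$ in TV. It runs in time polynomial in $n$, $q$, $\beta T$ and $1/\delta$, and needs no samples from $\mu$.

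(c) For every $\mu$ satisfying (1) with $n\geqslant q-1$, no constant smaller than $2(q-1)$ makes (a) true for all $f$ and $T$.

The proof is in Appendix A. The diffusion itself has distortion about $2nT$ for small $T$. Thus the factor $n$ is replaced by $q-1$, while every criterion determined by the law of $(W,\hat X)$ is unchanged.

The idea is as follows. The posterior probabilities $\phi_{t,w}=P_tf_w$ solve

$$\partial_t\phi_{t,w}=e^V\nabla\cdot(e^{-V}\nabla\phi_{t,w}).$$

Let $\Pi_t(x)$ project onto the span of their gradients. Its rank is at most $q-1$, because the probabilities sum to one. Inserting $\Pi_t$ before $\nabla\phi_{t,w}$ does not alter the equation, but the equation now describes noise confined to the range of $\Pi_t$. Since $\Pi_t$ may be discontinuous and is not known exactly, the proof uses a jump process that tolerates both defects.

### 5.3 Bounds on the Privacy-Distortion Function

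**Theorem 4:** Assume (1). For all $\mathcal D,T>0$,

$$\mathcal R\big(2(q-1)T\big)\leqslant\mathrm I(W;X_T)\leqslant\mathcal R(\mathcal D)+\frac{\mathcal D}{4T}+\frac{\kappa\mathcal D}2. \tag{2}$$

If $\kappa=0$ and $0<\varepsilon<1$, the rule of Theorem 3(b) attains leakage at most $\mathcal R(\mathcal D)+\varepsilon$ with distortion at most $q\mathcal D/\varepsilon$. Its running time is polynomial in $n$, $q$, $\beta\mathcal D$ and $1/\varepsilon$.

The proof is in Appendix C. For ordinary white noise, the same argument gives distortion $n\mathcal D/(2\varepsilon)$.

## 6 An Illustrative Example

Let $X\sim\mathcal N(0,I_n)$, and let $W$ indicate whether $|X|^2>n$. By symmetry, $W$ is uncorrelated with $X$, so a design based on covariances detects nothing to hide.

Since $f$ is even, it has no Hermite component of degree one. Therefore

$$\mathrm I(W;X_T)\leqslant\sum_w\frac{\operatorname{Var}P_Tf_w}{p_W(w)}\leqslant e^{-4T}.$$

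The diffusion pays $2n(1-e^{-T})$ for this protection. Theorem 3 produces the same joint law for at most $2T$, and the relevant direction is radial. With $n=1000$ and $T=1$, the leakage is below $0.02$ nats, and the distortion falls from about $1264$ to at most $2$.

## 7 Conclusion

For smooth log-concave keys and a fixed confidential alphabet, the optimization problem of [1] can be solved to any fixed accuracy in time polynomial in the dimension, whatever the dependence between the attributes. Noise addition remains the basic operation, with its directions adapted to the record.

The results require access to a statistical model, and they do not cover categorical keys. Corollary 2 allows a small fraction of exceptional records. The exponent in Theorem 1 grows at least exponentially in $1/\varepsilon$ in our analysis. Whether the guarantee of Theorem 1 can be combined with the running time of Theorem 4 remains open.

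## Appendix A: Low-Rank Noise Addition

### A.1 Ideal Operations

We first describe algorithms using two ideal operations.

- **(O1)** From a point with law $\mu$, run the diffusion for a time $t\leqslant T$.
- **(O2)** Let $X\sim\mu$ and $B=X+\sqrt hZ$, with $\kappa h\leqslant1/2$. Let $\Pi$ be a random orthogonal projection, conditionally independent of $X$ given $B$. Draw a new point from the conditional law of $X$ given
$$B'=(B,\Pi,(I-\Pi)X).$$

For $\Pi=I$, operation (O2) samples from $\mu_B$.

**Lemma 5:** Either operation can be simulated with expected TV error at most $\eta$. The time is polynomial in $n$, $1/\eta$, and $\beta T$ or $\beta h$, respectively.

*Proof:* For (O1), use (F3).

In (O2), the target is the restriction of $e^{-U_B}$ to the affine space $X+\operatorname{range}\Pi$. Run the Euler chain in that space, starting from $X+\Pi(B-X)+\sqrt h\,\Pi Z'$. The gradient of the log-ratio of the initial and target densities is $\Pi\nabla V$. By (F1), (F2) and the Lipschitz bound on $\nabla V$, the expected initial divergence is at most $h(2\beta n+4\beta^2nh)$. The ratio of the upper and lower Hessian bounds is at most $2(1+\beta h)$. Now apply (F4) and Pinsker's inequality. ■

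Suppose an ideal algorithm makes at most $N$ such calls, each on an input with the stated marginal law. Couple it with its simulation until they first differ. They then differ with probability at most $N\eta$.

### A.2 One Step

Assume $\beta h\leqslant1/2$. Let $K$ be the Markov kernel that forms $B$ and $\Pi$ from $X$ and applies (O2). Thus $K\phi=\mathrm E[\mathrm E[\phi(X)|B']\,|X]$. This kernel is reversible with respect to $\mu$, and

$$\langle(I-K)e,e\rangle=\mathrm E\operatorname{Var}(e(X)|B').$$

Define $\mathcal E(e)=\mathrm E\operatorname{Var}(e(X)|B)$.

**Lemma 6:** Let $\phi$ be in the domain of $L$, and put $g=\mathrm E[\nabla\phi(X)|B]$. For every $e\in L^2(\mu)$,

$$|\langle(I-K)\phi+hL\phi,e\rangle|\leqslant\Big(4h\|\nabla^2\phi\|+h\sqrt\beta\,\|\nabla\phi\|+\sqrt{2h}\,\|(I-\Pi)g\|\Big)\sqrt{\mathcal E(e)}.$$

*Proof:* By (F1), it suffices to treat smooth compactly supported $\phi$. The Langevin generator of $\mu_B$ is

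$$L_B\phi=L\phi-\langle x-B,\nabla\phi\rangle/h.$$

Set

$$\Xi=\phi(X)-\mathrm E[\phi(X)|B']+hL_B\phi(X).$$

Since $\mathrm E[X-B|X]=0$, we have $\mathrm E[\Xi|X]=(I-K)\phi+hL\phi$. Also $\mathrm E[\Xi|B]=0$. The left side of the claim is therefore

$$\big|\mathrm E\,\Xi\,(e(X)-\mathrm E[e(X)|B])\big|\leqslant\|\Xi\|\sqrt{\mathcal E(e)}.$$

To bound $\|\Xi\|$, condition on $B$ and write $\phi(x)=\psi(x)+\langle g,x\rangle$. Note that $\frac1{2h}I\preccurlyeq\nabla^2U_B\preccurlyeq\frac3{2h}I$.

The gradient of $\psi$ has conditional mean zero. Two applications of (F2) give

$$\mathrm E|\nabla\psi|^2\leqslant2h\|\nabla^2\phi\|^2,\qquad\mathrm E\operatorname{Var}(\psi|B)\leqslant4h^2\|\nabla^2\phi\|^2.$$

By (F1) for $\mu_B$,

$$\mathrm E(L_B\psi)^2\leqslant\|\nabla^2\phi\|^2+\tfrac3{2h}\mathrm E|\nabla\psi|^2\leqslant4\|\nabla^2\phi\|^2.$$

Hence $\psi$ contributes at most $4h\|\nabla^2\phi\|$ to $\|\Xi\|$.

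For the linear part, put $Q=h\nabla U_B(X)=X-B+h\nabla V(X)$. Its contribution to $\Xi$ is

$$\langle g,X-\mathrm E[X|B']-Q\rangle=-\langle g,\mathrm E[Q|B']\rangle-h\langle g,\nabla V-\mathrm E[\nabla V|B']\rangle.$$

Integration by parts along the range of $\Pi$ gives $\mathrm E[\Pi Q|B']=0$. Moreover,

$$\mathrm E[QQ^{\mathrm T}|B,\Pi]=h^2\,\mathrm E[\nabla^2U_B|B]\preccurlyeq2hI.$$

So the first term has norm at most $\sqrt{2h}\,\|(I-\Pi)g\|$. By (F2), the second has squared norm at most

$$h^2\,\mathrm E\operatorname{Var}(\langle g,\nabla V\rangle|B)\leqslant2h^3\beta^2\|g\|^2\leqslant h^2\beta\|\nabla\phi\|^2.\qquad■$$

### A.3 Proof of Theorem 3

Rescale space so that $T=1$, which replaces $\beta$ by $\beta T$. Choose parameters $s,\gamma,h\in(0,1/2]$ with $\beta s\leqslant1$ and $\beta h\leqslant1/2$.

*The process.* Run the diffusion from $X$ for time $s$, obtaining $Y_s$. On $[s,1]$, let $Y_t$ jump at the times of a Poisson process of rate $1/h$. A jump at time $t$ uses the kernel $K_t$ of Section A.2, with $\Pi$ chosen as follows.

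With probability $\gamma$, take $\Pi=I$. Otherwise draw $M=\lceil3n/h^2\rceil$ independent points $x_i$ from $\mu_B$, and run the diffusion from each for time $t$, reaching $x_i'$. Let $\Pi$ project onto the span of

$$\hat g_w=\frac1M\sum_if_w(x_i')\,\nabla U_B(x_i),\qquad w=1,\dots,q-1.$$

Every $Y_t$ has law $\mu$.

*The joint law.* Fix $w<q$ and put $\phi_t=P_tf_w$. By reversibility, $\phi_t(y)=\Pr\{W=w|X_t=y\}$. The spectral theorem gives $\|L\phi_t\|\leqslant1/t$ and $\|\nabla\phi_t\|^2\leqslant1/t$. By (F1), $\|\nabla^2\phi_t\|^2\leqslant2/s^2$ for $t\geqslant s$.

Integration by parts shows that $\mathrm E[\hat g_w|B]=\mathrm E[\nabla\phi_t|B]=g$. Since $\mathrm E|\nabla U_B|^2\leqslant3n/(2h)$,

$$\|(I-\Pi)g\|^2\leqslant\|\hat g_w-g\|^2\leqslant\frac{3n}{2hM}\leqslant\frac h2.$$

The factor in parentheses in Lemma 6 is therefore at most $8h/s$.

Let $u_t(y)=\Pr\{W=w|Y_t=y\}$. Then $u_s=\phi_s$, and reversibility gives $\dot u_t=(K_t-I)u_t/h$ in $L^2(\mu)$ for almost every $t$. The error $e_t=u_t-\phi_t$ satisfies

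$$h\dot e_t=-(I-K_t)e_t-\big[(I-K_t)\phi_t+hL\phi_t\big].$$

The occasional choice $\Pi=I$ ensures that $\langle(I-K_t)e,e\rangle\geqslant\gamma\mathcal E(e)$. By Lemma 6,

$$\frac{\mathrm d}{\mathrm dt}\|e_t\|^2\leqslant\frac2h\Big(-\gamma\mathcal E(e_t)+\frac{8h}s\sqrt{\mathcal E(e_t)}\Big)\leqslant\frac{32h}{\gamma s^2}.$$

The $q$ errors sum to zero, so

$$\mathrm{TV}\big((W,Y_1),(W,X_1)\big)\leqslant(q-1)\sqrt{\frac{32h}{\gamma s^2}}. \tag{3}$$

*The distortion.* Given $B'$, the positions before and after a jump are independent draws from one law on an affine space of dimension $\operatorname{rank}\Pi$. By (F2), their mean squared distance is at most $2h\operatorname{rank}\Pi/(1-\beta h)$. The expected sum of squared jumps is thus at most

$$J=\frac{2(q-1+\gamma n)}{1-\beta h}.$$

Put $d_t(y)=h^{-1}\int(y'-y)K_t(y,\mathrm dy')$. The variable

$$Y_1-Y_s-\int_s^1d_t(Y_t)\,\mathrm dt$$

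is the terminal value of a martingale, and has second moment at most $J$. The time-reversed process uses the same kernels in reverse order. Hence the same bound holds for

$$Y_s-Y_1-\int_s^1d_t(Y_t)\,\mathrm dt.$$

Half their difference is $Y_1-Y_s$. Together with (F1), this gives

$$\|Y_1-X\|\leqslant3\sqrt{ns}+\sqrt J. \tag{4}$$

*Part (a).* Let $s$, $\gamma$ and $h/(\gamma s^2)$ tend to zero. The laws of $(X,Y_1)$ have both marginals equal to $\mu$, so a subsequence converges weakly to the law of a pair $(X,\hat X)$. By (4) and lower semicontinuity, its distortion is at most $2(q-1)$.

Because the marginals are fixed, approximation in $L^1(\mu)$ by bounded continuous functions shows that $\mathrm E f_w(X)a(Y_1)\to\mathrm E f_w(X)a(\hat X)$ for every bounded measurable $a$. Now (3) identifies the law of $(W,\hat X)$.

*Part (b).* Choose $s$ and $\gamma$, and then $h$, inverse polynomially small. We can make (3) at most $\delta/3$ and the square of (4) at most $2(q-1)+\delta/2$.

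Output $Y_1$ if $|Y_1-X|^2\leqslant6q/\delta$, and output $X$ otherwise. This does not increase the distortion, and changes the output with probability at most $\delta/3$.

Finally, cap the number of jumps at a sufficiently large polynomial and apply Lemma 5. The actual and ideal algorithms can be made to differ with probability at most $\delta^2/(12q)$. This adds at most $\delta/2$ to the distortion and at most $\delta/3$ to the TV distance.

*Part (c).* For $w<q$, let $\psi_w(x)$ be the $w$th coordinate of $x$ clipped to $[-b,b]$, and put $f_w=1/q+\psi_w/(q^2b)$. Let $f_q$ be the remaining probability.

A rule reproducing the law of $(W,X_T)$ has $\hat X\sim\mu$ and $\mathrm E\psi_w(X)\psi_w(\hat X)=\langle\psi_w,P_T\psi_w\rangle$. As $T\to0$, its distortion is at least

$$\sum_{w<q}2\langle\psi_w,(I-P_T)\psi_w\rangle=2T\Big(\sum_{w<q}\|\nabla\psi_w\|^2+o(1)\Big).$$

The last sum tends to $q-1$ as $b\to\infty$. ■

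## Appendix B: The Approximation Scheme

Here a *constant* depends only on $q$, $\Phi$, $\varepsilon$ and $\kappa_0$.

### B.1 Reductions

Rescale space so that $\mathcal D=1$ and $\kappa\leqslant\kappa_0$.

A continuous convex function on the simplex is a uniform limit of maxima of finitely many linear functions. After adjusting $\varepsilon$ and scaling $\Phi$, we may assume that $\Phi(p)=\max_{a\in A}\langle a,p\rangle$, where $A$ is a fixed polytope in the unit ball. Then

$$\operatorname{Risk}(W;Y)=\sup_{a:\mathbb R^n\to A}\mathrm E\,a_W(Y).$$

The risk lies in $[-1,1]$ and does not increase when $Y$ is processed further. It changes by at most twice the TV distance between joint laws.

Fix a constant $\delta\leqslant\min\{1/20,\varepsilon/35\}$. Round $f(x)$ to a finite $\delta$-net of the simplex in TV. This changes the risk of every rule by at most $2\delta$. At a total cost of $4\delta$, we may therefore assume that the *label* $S=f(X)$ takes a constant number $\ell\geqslant2$ of values. Write $\mathcal R^*$ for the optimal risk after rounding.

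Choose a constant $\sigma\in(0,1]$ so small that

$$\kappa_0\sigma^2\leqslant\delta,\qquad2\ell T\leqslant\delta^2,\qquad\text{where }T=2\sigma^2\log(\ell/\delta). \tag{5}$$

From now on, $B=X+\sigma Z$, and $\mu_b$ refers to $h=\sigma^2$. Put $r=\delta^{-1/2}$ and $\rho=r/\sigma$.

A *shift rule* is a randomized map $x\mapsto v$ with $|v|\leqslant r$. Its *smoothed risk* is $\operatorname{Risk}(W;X+v+\sigma Z)$.

Take a feasible rule within $\delta$ of the optimum. Set $v=\hat X-X$ when this has length at most $r$, and $v=0$ otherwise. By Markov's inequality and data processing,

$$\mathrm E|v|^2\leqslant1,\qquad\text{smoothed risk}\leqslant\mathcal R^*+3\delta. \tag{6}$$

### B.2 Responding to a Smoothed Intruder

**Lemma 7:** Fix $\rho,\lambda_0,\zeta>0$. Suppose that $g:\mathbb R^n\to[-1,1]$ is available through unbiased random evaluations in $[-1,1]$. Put $G(\theta)=\mathrm E\,g(Z+\theta)$. Given $\lambda\in[0,\lambda_0]$, one can find in time polynomial in $n$ a random $\theta$, with $|\theta|\leqslant\rho$, such that

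$$\mathrm E\big[\lambda|\theta|^2+G(\theta)\big]\leqslant\min_{|\theta'|\leqslant\rho}\big[\lambda|\theta'|^2+G(\theta')\big]+\zeta.$$

The evaluations are made at independent standard Gaussian points.

*Proof:* Let $\mathrm{He}_k$ be the symmetric Hermite tensors, and put $A_k=\mathrm E[g(Z)\mathrm{He}_k(Z)]/\sqrt{k!}$. Their generating function and Parseval's identity give

$$G(\theta)=\sum_{k\geqslant0}\frac{\langle A_k,\theta^{\otimes k}\rangle}{\sqrt{k!}},\qquad\sum_k|A_k|^2\leqslant1.$$

On the ball, the terms with $k>k_0$ contribute at most $\sum_{k>k_0}\rho^k/\sqrt{k!}$.

For $k\leqslant k_0$, estimate $A_k$ by an average $\hat A_k$ of $M$ samples. Since $\mathrm E|\mathrm{He}_k(Z)|^2/k!=\binom{n+k-1}k\leqslant n^k$, we have $\mathrm E|\hat A_k-A_k|^2\leqslant n^k/M$. Scale $\hat A_k$ down to norm one if necessary, which does not increase the error. With $k_0$ independent of $n$ and $M$ polynomial in $n$, the resulting polynomial $\hat G$ satisfies

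$$\mathrm E\sup_{|\theta|\leqslant\rho}|\hat G-G|\leqslant\zeta/4.$$

For $k\geqslant1$, regard $\hat A_k$ as an $n\times n^{k-1}$ matrix. At most $\vartheta^{-2}$ of its singular values exceed $\vartheta$. Let $E$ be the span of the corresponding left singular vectors, over $1\leqslant k\leqslant k_0$. Then $\dim E\leqslant k_0\vartheta^{-2}$.

Replace $\theta$ by its projection onto $E$, one tensor factor at a time. By symmetry of $\hat A_k$, this changes $\langle\hat A_k,\theta^{\otimes k}\rangle$ by at most $k\vartheta\rho^k$. It does not increase $\lambda|\theta|^2$. For a sufficiently small $\vartheta$, independent of $n$, restricting to $E$ thus costs at most $\zeta/4$.

Both $\dim E$ and the Lipschitz constant of $\lambda|\theta|^2+\hat G(\theta)$ on the ball are bounded independently of $n$. A search over a net of bounded size finds the minimum in $E$ within $\zeta/4$. The errors total at most $\zeta$. ■

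### B.3 Solving the Smoothed Problem

**Proposition 8:** There is a shift rule with $\mathrm E|v|^2\leqslant1+2\delta$ and smoothed risk at most $\mathcal R^*+5\delta$. Counting each draw from a posterior $\mu_b$ as one operation, it runs in time polynomial in $n$. When its input has law $\mu$, every such $b$ has the law of $B$.

*Proof:* Associate with a shift rule the pair $z=(u,s)$, where $s=\mathrm E|v|^2$ and

$$u(b)=\mathrm E\Big[f(X)\exp\Big(\frac{\langle b-X,v\rangle}{\sigma^2}-\frac{|v|^2}{2\sigma^2}\Big)\,\Big|\,B=b\Big]. \tag{7}$$

By the formula for a translated Gaussian density, $u_w(b)p_B(b)$ is the joint density of $W=w$ and $X+v+\sigma Z=b$. The smoothed risk is therefore $\mathrm E\max_{a\in A}\langle a,u(B)\rangle$.

The vector inside (7), evaluated at $b=B$, has second moment at most $e^{\rho^2}$. Hence the pairs $z$ form a subset $\mathcal C$ of the Hilbert space $L^2(p_B;\mathbb R^q)\times\mathbb R$ whose diameter is bounded by a constant. Mixing rules shows that $\mathcal C$ is convex.

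Define

$$\Psi(u)=\max_{a\in A}\{\langle a,u\rangle-\delta|a|^2\},\qquad F(u,s)=\mathrm E\,\Psi(u(B))+\delta^{-2}(s-1)_+^2.$$

The gradient $\nabla\Psi(u)$ is the projection of $u/(2\delta)$ onto $A$. Thus $F$ is convex, and its gradient is $2\delta^{-2}$-Lipschitz. The smoothed risk exceeds $\mathrm E\Psi(u(B))$ by an amount in $[0,\delta]$.

By (6), $F^*=\inf_{\mathcal C}F\leqslant\mathcal R^*+3\delta$. It suffices to reach $F\leqslant F^*+\delta$. The smoothed risk is then at most $\mathcal R^*+5\delta$. The penalty term is at most $2+5\delta\leqslant4$, so $s\leqslant1+2\delta$.

We define rules recursively, starting from $v=0$. Let rule $j$ have pair $z_j=(u_j,s_j)$, and write $\nabla F(z_j)=(a_j,\lambda_j)$.

To estimate $a_j(b)$, draw $M$ points from $\mu_b$, run rule $j$ on each, average the vectors in (7), and apply $\nabla\Psi$. The result $\hat a(b)$ lies in $A$. Its mean $\bar a(b)$ satisfies

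$$\|\bar a-a_j\|\leqslant\frac{e^{\rho^2/2}}{2\delta\sqrt M}.$$

Similarly, $M$ runs of rule $j$ on samples from $\mu$ give an estimate $\hat s$ of $s_j$. Put $\hat\lambda=2\delta^{-2}(\hat s-1)_+$. This is bounded by a constant, and $\mathrm E|\hat\lambda-\lambda_j|\leqslant2\delta^{-2}r^2/\sqrt M$.

For any shift rule with pair $z$, and any $\lambda$,

$$\langle(\bar a,\lambda),z\rangle=\mathrm E\big[\lambda|v|^2+G_X(v/\sigma)\big],$$

where $G_x(\theta)=\mathrm E\,g_x(Z+\theta)$ and $g_x(y)=\langle f(x),\bar a(x+\sigma y)\rangle$. This expression can be minimized separately for each record.

Define a *response rule* as follows. Given $x$, compute $\hat\lambda$. Apply Lemma 7 with coefficient $\hat\lambda\sigma^2$ and evaluations $\langle f(x),\hat a(x+\sigma y)\rangle$. Output $v=\sigma\theta$.

Since $\mathcal C$ and $|v|$ are bounded by constants, the estimates above show that constant choices of $M$ and $\zeta$ give a pair $z'$ with

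$$\langle\nabla F(z_j),z'\rangle\leqslant\inf_{z\in\mathcal C}\langle\nabla F(z_j),z\rangle+\delta/3.$$

Rule $j+1$ uses the response rule with probability $\omega$, and rule $j$ otherwise. Smoothness and convexity give, for a constant $C$,

$$F(z_{j+1})-F^*\leqslant(1-\omega)(F(z_j)-F^*)+\omega\delta/3+C\omega^2.$$

The initial gap is at most 3. A constant $\omega\leqslant\delta/(3C)$ and a constant number of rounds reduce it to $\delta$.

Each round multiplies the running time by a polynomial in $n$, so the final time is polynomial. Lemma 7 queries points $x+\sigma Z$, which have the law of $B$. Posterior draws at those points have law $\mu$. The last assertion follows by induction. ■

### B.4 Moving between Posteriors

**Lemma 9:** Given $b$ and $|v|\leqslant r$, there is a randomized map that moves every point by at most $|v|/(1-\delta)$ and sends $\mu_b$ to within $\delta$ of $\mu_{b+v}$ in TV. It runs in time polynomial in $n$ and $\beta$.

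*Proof:* Put $\alpha=(1-\delta)/\sigma^2$, so that $\nabla^2U_b\succcurlyeq\alpha I$. From the input $x_0$, run the Euler chain for $U_b$ for $N$ steps of size $\tau\leqslant(\beta+\sigma^{-2})^{-1}$. Reverse it by setting $y_k=x_{N-k}$. Define $\xi_0=0$ and

$$\xi_{k+1}=\xi_k-\tau\big[\nabla U_b(y_k+\xi_k)-\nabla U_b(y_k)\big]+\tau v/\sigma^2.$$

Output $y_N+\xi_N=x_0+\xi_N$.

Strong convexity gives $|\xi_{k+1}|\leqslant(1-\tau\alpha)|\xi_k|+\tau|v|/\sigma^2$. Hence $|\xi_N|\leqslant|v|/(1-\delta)$.

Suppose that $x_0\sim\mu_b$. The stationary diffusion is invariant under time reversal. Two applications of (F3) therefore put $(y_k)$ within $4(\beta+\sigma^{-2})\tau\sqrt{nN}$ in TV of an Euler chain for $U_b$ started from $\mu_b$.

For such a chain, $(y_k+\xi_k)$ is an Euler chain for $U_{b+v}$, because $\nabla U_{b+v}=\nabla U_b-v/\sigma^2$. By (F2), its initial divergence from $\mu_{b+v}$ is at most $\rho^2$. Choose $N\tau$ to be a sufficiently large constant, and $\tau$ inverse polynomially small. The conclusion follows from (F4) and Pinsker's inequality. ■

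### B.5 Proof of Theorem 1

Given the record $X$, proceed as follows.

1. Draw $B=X+\sigma Z$.
2. Draw up to $\lceil\ell/\delta\rceil$ points from $\mu_B$, stopping at the first point $\tilde X$ with $f(\tilde X)=f(X)$. Obtain $v$ by applying Proposition 8 to $\tilde X$. If there is no such point, set $v=0$.
3. Apply Theorem 3(b) to $X$, with key law $\mu_B$, confidential attribute $S$, time $T$ and accuracy $\delta$. Call the result $X'$.
4. Apply Lemma 9 to $X'$, with parameters $B$ and $v$. Call the result $X''$.
5. Output $X''$ with probability $1-8\delta$, and $X$ otherwise.

By Lemma 5, all posterior draws in Step 2 can be simulated with total error probability at most $\delta^2$. In Step 3, the Hessian bound is $\beta+\sigma^{-2}$. Every step therefore takes time polynomial in $n$ and $\beta$.

*Risk.* First idealize Step 2 by allowing exact draws without limit. Since $p(1-p)^N\leqslant1/N$, the limit is exceeded with probability at most $\delta$. The idealization thus changes the outcome with probability at most $2\delta$.

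In the idealized step, $(S,B,\tilde X)$ has the law of $(S,B,X)$. The attribute $W$ depends on the other variables only through $S$. Consequently $\operatorname{Risk}(W;B+v)$ equals the smoothed risk in Proposition 8. Moreover, $(W,v)$ is independent of $X'$ given $(S,B)$.

Given $B$, the pair $(S,X')$ is within $\delta$ of the pair produced by running the diffusion of $\mu_B$ for time $T$. By (F2) and (5), the latter is within

$$\tfrac12\sqrt\ell\,e^{-T/(2\sigma^2)}\leqslant\delta$$

of $p_{S|B}\otimes\mu_B$. Up to TV error $2\delta$, we may therefore take $X'$ to have law $\mu_B$ given $(W,B,v)$.

By Lemma 9, up to a further error $\delta$, the point $X''$ then has conditional law $\mu_{B+v}$. A draw from this law is a randomized function of $B+v$ alone. The errors total $5\delta$, so $\operatorname{Risk}(W;X'')$ exceeds the smoothed risk by at most $10\delta$.

Step 5 adds at most $16\delta$. The risk is thus at most $\mathcal R^*+31\delta$. Undoing the rounding of $f$ gives an excess of at most $35\delta\leqslant\varepsilon$.

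*Distortion.* In the actual Step 2,

$$\mathrm E|v|^2\leqslant1+2\delta+r^2\delta^2=1+3\delta.$$

By Theorem 3(b) and (5), $\|X'-X\|\leqslant\delta$. Since $\delta\leqslant1/20$,

$$\mathrm E|X''-X|^2\leqslant\Big(\delta+\frac{\sqrt{1+3\delta}}{1-\delta}\Big)^2\leqslant1+8\delta.$$

After Step 5, the distortion is at most $(1-8\delta)(1+8\delta)\leqslant1$.

*Estimating the optimum.* Let $u$ belong to the rule of Proposition 8. The rule just constructed is feasible, so $\mathcal R^*$ is at most the smoothed risk plus $26\delta$. Hence

$$\mathcal R^*-27\delta\leqslant\mathrm E\,\Psi(u(B))\leqslant\mathcal R^*+4\delta.$$

The function $\Psi$ is 1-Lipschitz, and the estimator in (7) has second moment at most $e^{\rho^2}$. A constant number of runs therefore estimates $\mathrm E\Psi(u(B))$ within $\delta$, with probability at least $3/4$. By Lemma 5, this probability remains at least $2/3$ when the posterior draws are simulated. Including the rounding, the error is at most $30\delta\leqslant\varepsilon$. ■

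## Appendix C: Bounds on the Privacy-Distortion Function

*Proof of Theorem 4:* The first inequality in (2) follows from Theorem 3(a).

For the second, let $Y$ be the output of any rule with distortion at most $\mathcal D$. Run the diffusion from $X$ with independent noise. Then

$$\begin{aligned}\mathrm I(W;X_T)&\leqslant\mathrm I(W;Y)+\mathrm I(X;X_T|Y)\\&\leqslant\mathrm I(W;Y)+\mathrm E\,\mathrm D\big(P_T(X,\cdot)\,\|\,P_T(Y,\cdot)\big).\end{aligned}$$

Apply (F5) and take the infimum over $Y$.

Now let $\kappa=0$ and $T=\mathcal D/(2\varepsilon)$, so that $\mathrm I(W;X_T)\leqslant\mathcal R(\mathcal D)+\varepsilon/2$. The rule of Theorem 3(b) has distortion at most $2qT=q\mathcal D/\varepsilon$.

Couple $(W,\hat X)$ and $(W,X_T)$ so that they differ with probability at most $\delta\leqslant1/2$. Conditioning on whether they differ shows that their conditional entropies, and hence their mutual informations, differ by at most

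$$\delta\log q-\delta\log\delta-(1-\delta)\log(1-\delta).$$

This is at most $\varepsilon/2$ for a $\delta$ that is inverse polynomial in $q$ and $1/\varepsilon$. ■
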